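# When does the class balance constraint prevent degeneration? A critical bandwidth for the presence-only transductive SVM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A transductive support vector machine trained on presence-only data needs a constraint to keep it from placing every observation in one class. The usual constraint bounds the average score, as a convex substitute for the average predicted label. This article determines when the substitute works, for the Gaussian kernel and backgrounds with Gaussian tails. For a Gaussian mixture with common covariance there is a critical bandwidth, about $4.695$ times the largest within-component standard deviation. Above it, both predicted classes keep positive mass. Below it, the global solution degenerates as the background sample grows, however tight the constraint, and we find the exact exponent of the collapse. When a density valley separates the classes, the same analysis gives a sharp boundary between degeneration and consistency. The main tool is an analogue of Grünbaum's inequality for the Gaussian kernel, with the optimal exponent.

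Key words: Class balance, Cluster assumption, Gaussian kernel, Hermite functions, Phase transition

## 1 Introduction

In a presence-only study, labels are recorded for some members of one class, and everything else is an unlabeled background sample. The prevalence of the class is then hard to estimate (Ward et al., 2009). Wang and Fang (2013) treat such data with the transductive support vector machine (TSVM), which looks for a boundary that few background points lie near. With no absence labels, the constant classifier would be optimal. They exclude it by bounding the sum of the predicted labels and, for computation, replace the labels by the scores. The resulting method is called PO-TSVM.

This replacement is standard. Joachims (1999) constrains the labels, while Chapelle and Zien (2005), Collobert et al. (2006) and Zhao, Wang and Zhang (2008) constrain the scores. For linear classifiers it has a geometric justification: a hyperplane through the mean of a log-concave distribution leaves mass at least $1/e$ on each side (Grünbaum, 1960; Lovász and Vempala, 2007). Such bounds can fail in infinite dimensions (Dutta, Ghosh and Chaudhuri, 2011), so a kernel classifier may satisfy the constraint by giving huge negative scores to a few points.

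Whether the optimizer actually does so appears not to have been studied. Wang, Shen and Pan (2007) give risk bounds for the TSVM under conditions linking its loss to the classification error. Ben-David et al. (2009), Pavlidis, Hofmeyr and Tasoulis (2016) and Feofanov, Tiomoko and Virmaux (2023) analyze low-density separation by linear rules. These results do not decide whether the kernel method stays balanced.

This article answers the question in two steps. First, it finds how much norm a Gaussian kernel function needs in order to be centered while one of its signs is rare. The answer is governed by an explicit exponent $\kappa$ that increases with the bandwidth. Second, it shows that PO-TSVM degenerates if $\alpha\kappa<2$ and does not if $\alpha\kappa>2$, where $\alpha$ measures the density valley between the classes. The failure is caused by the relaxation, since the constraint on labels recovers the classes for every $\alpha>1$ and every bandwidth.

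Section 2 sets up the model. Section 3 gives the balance inequality, and Section 4 derives the threshold. Section 5 works out examples and Section 6 summarizes. All proofs are in the Appendix.

## 2 Presence-only TSVM and class balance

Let $P$ be the law of $X\in\mathbf R^d$, and let $Y=\pm1$ with $0<P(Y=1)<1$. We observe independent points $X_1,\dots,X_n$. The first $n_l$ come from the presence class $Y=1$, and the other $n_u=n-n_l$ come from $P$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\}$, and let $\mathcal F=\{f=b+h:b\in\mathbf R,\ h\in\mathcal H\}$. With $U(z)=(1-|z|)_+$, the TSVM objective is

$$G_n(f)=C_1\sum_{i\le n_l}(1-f(X_i))_++C_2\sum_{j>n_l}U(f(X_j))+\|h\|_{\mathcal H}^2.\tag{1}$$

The class balance constraint and its relaxation are

$$\Big|\sum_{i=1}^n\operatorname{sign}f(X_i)\Big|\le D,\tag{2}$$

$$\Big|\sum_{i=1}^nf(X_i)\Big|\le D,\tag{3}$$

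where $\operatorname{sign}0=-1$. PO-TSVM minimizes (1) subject to (3). We assess a solution by its minority mass and its generalization error,

$$q(f)=\min\{P(f>0),P(f\le0)\},\qquad GE(f)=P(Y\ne\operatorname{sign}f(X)).$$

**Assumption 1.** $P$ has density

$$p(x)=|\ell(x)|^{\alpha-1}\exp\{-x^T\Sigma^{-1}x/2+r(x)\},$$

where $\alpha\ge1$, $\ell$ is a nonconstant affine function, $\Sigma$ is positive definite, and $r$ is locally bounded with $r(x)=o(|x|^2)$ at infinity. If $\alpha>1$, then $Y=\operatorname{sign}\ell(X)$.

The case $\alpha=1$ includes every finite Gaussian mixture with common covariance $\Sigma$, with arbitrary labels. The case $\alpha>1$ is a quantitative cluster assumption, under which the mass within distance $t$ of the true boundary is of order $t^\alpha$.

**Assumption 2.** The parameters $C_1,C_2,\sigma>0$ are fixed, $1\le n_l=O(n^{1/3})$, and $0\le D\le\delta n$ for a fixed $\delta<1$.

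## 3 Balance of a centered kernel function

**Definition 1** *(Balance exponent) Let $\lambda$ be the largest eigenvalue of $\Sigma$. The balance exponent is*

$$\kappa=\tau\coth\tau,\qquad\text{where }\ \sinh\tau=\sigma/\sqrt{2\lambda}.$$

It increases from $1$ to $\infty$ with $\sigma$. For nonzero $f=b+h\in\mathcal F$, write $Pf=\int f\,dP$ and

$$A(f)=P|f|,\qquad M(f)=|b|+\|h\|_{\mathcal H},\qquad\rho(f)=A(f)/M(f)\in(0,1].$$

**Theorem 1** *Let Assumption 1 hold. For every $\delta\in[0,1)$ and $\epsilon>0$ there is $c>0$ such that every nonzero $f\in\mathcal F$ with $|Pf|\le\delta A(f)$ satisfies*

$$q(f)\ge c\,\rho(f)^{1/\kappa+\epsilon}.$$

*The exponent is optimal: there are $f\in\mathcal H$ with $Pf=0$, arbitrarily small $\rho(f)$, and $q(f)\le\rho(f)^{1/\kappa-\epsilon}$.*

Thus offsetting scores of order one by a set of mass $q$ requires norm about $q^{-\kappa}$. Boundedness of the kernel alone gives only $q^{-1}$.

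The proof uses the classical Hermite expansion of the Gaussian kernel (Rasmussen and Williams, 2006, Section 4.3), taken with respect to the square of the Gaussian weight. It also uses the principle that a weighted polynomial lives on an interval determined by its degree (Mhaskar and Saff, 1985).

## 4 Degeneration and consistency

### 4.1 A sharp threshold

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $\hat f$ be any global minimizer of (1) subject to (3). For every $\epsilon>0$, the following hold with probability tending to one.*

*(a) If $\alpha\kappa<2$, then*

$$n^{-1/(2+2\kappa)-\epsilon}\le q(\hat f)\le n^{-1/(2+2\kappa)+\epsilon}.$$

*If $n_l$ is bounded, the vanishing class is the absence class, so $GE(\hat f)\to P(Y=-1)$ in probability.*

*(b) If $\alpha\kappa>2$, then $q(\hat f)\ge c$ for a constant $c>0$. If also $\alpha>1$, then*

$$\min\{GE(\hat f),1-GE(\hat f)\}\le n^{-(\alpha-1)/(\alpha+2)+\epsilon},\tag{4}$$

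*and this bound holds for $GE(\hat f)$ itself when $n_l\to\infty$.*

The threshold reflects two ways to spend a norm $M$. A cut along the valley leaves mass about $M^{-\alpha}$ inside the margin. Alternatively, by Theorem 1, the constraint can be met on a tail of mass $q\approx M^{-1/\kappa}$. The scores there have size $1/q$, so the margin has width about $q$ and mass about $q^2=M^{-2/\kappa}$. The tail wins when $2/\kappa>\alpha$.

Neither the threshold nor the exponents involve $C_1$, $C_2$, $D$ or the dimension. This agrees with the insensitivity to $D$ reported by Wang and Fang (2013). It also means that no tuning rule over a fixed finite grid of $(C_1,C_2,D/n)$ avoids case (a).

### 4.2 The role of the relaxation

**Proposition 1** *Let Assumptions 1 and 2 hold with $D=\delta n$ and $\delta>0$. Let $\sigma$ be arbitrary.*

*(a) Suppose $\alpha>1$ and $\delta>|EY|$. With probability tending to one, (4) holds for every $\hat f$ that minimizes (1) subject to (2) to within a factor of two.*

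*(b) Replace (3) by the convex constraints*

$$\sum_i\max\{f(X_i),-1\}\le D,\qquad\sum_i\min\{f(X_i),1\}\ge-D.$$

*Then every global minimizer satisfies $|\sum_i\operatorname{sign}\hat f(X_i)|\le D+o_p(n)$.*

For $1<\alpha<2/\kappa$, passing from (2) to (3) therefore turns a method that recovers the classes into a degenerate one. Part (b) restores balance with a hinge-type constraint, of the kind used by Rigollet and Tong (2011) in Neyman–Pearson classification.

## 5 Examples

For a Gaussian mixture, $\alpha=1$ and the threshold is $\kappa=2$. The equation $\tau=2\tanh\tau$ has positive root $1.9150\ldots$, so the critical bandwidth is

$$\sigma_c=\sqrt{2\lambda}\,\sinh(1.9150\ldots)\approx4.695\sqrt\lambda.$$

Table 1 evaluates the formulas. The transition is discontinuous: the minority mass is about $n^{-1/6}$ just below $\sigma_c$, and is bounded away from zero just above it.

Table 1: The exponents in Theorem 2.

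| $\sigma/\sqrt\lambda$ | $\to0$ | 1 | 2 | 3 | 4 | $\to4.695$ |
|---|---|---|---|---|---|---|
| Balance exponent $\kappa$ | 1 | 1.141 | 1.404 | 1.655 | 1.870 | 2 |
| Collapse exponent $1/(2+2\kappa)$ | .250 | .234 | .208 | .188 | .174 | .167 |
| Critical valley exponent $2/\kappa$ | 2 | 1.754 | 1.425 | 1.209 | 1.070 | 1 |

Consider two equally likely spherical Gaussian classes in the plane, with means four standard deviations apart. The Bayes error is $2.3\%$. The median pairwise distance, which Wang and Fang (2013) use as a bandwidth, lies below $\sigma_c$ for this population. At that bandwidth and with $n_l$ fixed, the error of PO-TSVM tends to $50\%$, even if $D=0$. This asymptotic statement does not contradict their simulations, which have $n=100$ and use a linear kernel for the Gaussian example.

## 6 Summary

Constraining the average score prevents degeneration when $\alpha\kappa>2$. When $\alpha\kappa<2$, additional background data drive the minority mass to zero at rate $n^{-1/(2+2\kappa)+o(1)}$. The results concern global solutions and make no claim about local optima. The case $\alpha\kappa=2$, curved valleys and non-Gaussian tails are not treated.

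## Appendix: technical proofs

Constants $c,C>0$ may depend on the model, the fixed parameters and auxiliary exponents, but not on $f$, $n$ or the radius $R$ below. We use $|f|\le M$ and $|\nabla f|\le CM$ throughout.

After rotating and rescaling the axes, $\Sigma=I$ and

$$K(x,x')=\prod_j\exp\{-(x_j-x_j')^2/(4\sinh^2\tau_j)\},\qquad\tau=\tau_1\le\dots\le\tau_d.$$

Put $\gamma_j^2=\coth\tau_j$, so that $\tau_j\gamma_j^2\ge\tau_1\gamma_1^2=\kappa$. Let $w(x)=e^{-|x|^2/2}$. For every $\zeta\in(0,1)$, Assumption 1 gives

$$e^{|r|}\le Cw^{-\zeta},\qquad p\le Cw^{1-\zeta},\qquad P(w<t)\le Ct^{1-\zeta}.\tag{5}$$

The orthonormal Hermite functions satisfy $|\psi_k|\le1$ and $\psi_k'=\sqrt{k/2}\,\psi_{k-1}-\sqrt{(k+1)/2}\,\psi_{k+1}$. Mehler's formula (Thangavelu, 1993) states that, for complex $|z|<1$,

$$\sum_kz^k\psi_k(y)\psi_k(y')=\frac1{\sqrt{\pi(1-z^2)}}\exp\Big\{\frac{4zyy'-(1+z^2)(y^2+y'^2)}{2(1-z^2)}\Big\}.$$

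For a multi-index $k$, let $\Psi_k(x)=\prod_j\psi_{k_j}(\gamma_jx_j)$ and $[k]=\sum_j\tau_jk_j$. Taking $z=e^{-2\tau_j}$ in each coordinate shows that $w(x)K(x,x')w(x')$ is proportional to $\sum_ke^{-2[k]}\Psi_k(x)\Psi_k(x')$. Hence, for a constant $c_K$,

$$\|h\|_{\mathcal H}^2=c_K\sum_ke^{2[k]}a_k^2\qquad\text{when }wh=\sum_ka_k\Psi_k.\tag{6}$$

Taking $z=ie^{-\tau_j}$ and $y'=0$ expands $w$ itself with coefficients $O(e^{-[k]})$. So every $f\in\mathcal F$ satisfies

$$wf=\sum_ka_k\Psi_k,\qquad|a_k|\le CM(f)e^{-[k]}.\tag{7}$$

Finally, taking $z=e^{-2s}$ and $y'=y$ gives, for $s>0$,

$$|\psi_k(y)|\le C_s\exp\{sk-y^2\tanh(s)/2\}.\tag{8}$$

**Lemma 1** *For every $\kappa'\in(0,\kappa)$ there are arbitrarily small $\theta>0$ such that every nonzero $f\in\mathcal F$ satisfies*

$$w\,(|f|+|\nabla f|)\le CA\,(w^{\kappa'}/\rho)^\theta\quad\text{on }\mathbf R^d.$$

**Proof of Lemma 1:** Normalize $M=1$, so that $A=\rho$, and put $B=\int|f|w\,dx$. Orthogonality gives $|a_k|\le CB$. Together with (7), this gives $|a_k|\le CB^{1-\theta_0}e^{-\theta_0[k]}$ for $\theta_0\in(0,1)$.

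Apply (8) in coordinate $j$ with $s_j=(1-\theta_0)\theta_0\tau_j$, and sum the series and its derivatives. The result is

$$|wf|+|\nabla(wf)|\le CB^{1-\theta_0}\exp\Big\{-\sum_j\gamma_j^2\tanh(s_j)x_j^2/2\Big\}.$$

As $\theta_0\to0$, we have $\gamma_j^2\tanh(s_j)/\theta_0\to\tau_j\gamma_j^2\ge\kappa$. Fix $\kappa''\in(\kappa',\kappa)$. Since $w\nabla f=\nabla(wf)+xwf$, every sufficiently small $\theta_0$ satisfies

$$w(|f|+|\nabla f|)\le CB^{1-\theta_0}w^{\theta_0\kappa''}.\tag{9}$$

To compare $B$ with $A$, use (9) with another small exponent $\theta_1$. For small $c$, the slab $|\ell|\le cB^{\theta_1}$ contributes at most $B/4$ to $B$. So does the set $w\le cB^2$, because $|f|\le1$ and $w^{1/2}$ is integrable. Outside these sets, (5) gives $p\ge cB^{\alpha\theta_1}w$. Therefore $A\ge cB^{1+\alpha\theta_1}$.

Set $\theta=\theta_0\kappa''/\kappa'>\theta_0$, and choose $\theta_1$ so that $(1-\theta_0)/(1+\alpha\theta_1)\ge1-\theta$. Then $B^{1-\theta_0}\le CA^{1-\theta}$, and (9) proves the claim. ∎

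**Lemma 2** *Let $\epsilon\in(0,1)$, let $R$ be sufficiently large, and put $t=e^{-R^2/2}$. There are $f_0,f_1\in\mathcal H$ and a set $E$ with*

$$Pf_0\ge2,\qquad Pf_1\le-2,\qquad P|f_0|+P|f_1|\le CR,\qquad P(E)\le t^{2-\epsilon},$$

*such that every convex combination $f$ of $f_0,f_1$ has $\|f\|_{\mathcal H}\le t^{-\kappa-\epsilon}$, $q(f)\le t^{1-\epsilon}$, and $|f|\ge1$ outside $E$.*

**Proof of Lemma 2:** Write $x=(x_1,z)$, $y=\gamma_1x_1/\sqrt2$ and $\mu=\gamma_1^2R^2/4$. The Hermite generating function gives

$$\pi^{-1/4}e^{-\gamma_1^2(x_1-R)^2/4}=\sum_k(e^{-\mu}\mu^k/k!)^{1/2}\psi_k(y).\tag{10}$$

Fix a small $\zeta>0$, and let $u(x_1)$ be the partial sum over $k\le(1+\zeta)\mu$. By the Poisson Chernoff bound, $u$ differs from (10) uniformly by at most $e^{-c_\zeta R^2}$. By (8) with $s=1$, also $|u|\le\exp(CR^2-cx_1^2)$.

Fix a small $\xi>0$ with $\gamma_1^2\xi^2/4<c_\zeta$, and put $R'=(1-\xi)R$. Fix $\eta\in(0,1/4)$ small enough that $e^{-\eta|z|^2}$ belongs to the kernel space of the last $d-1$ coordinates. Define

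$$g_0(x)=(R'-x_1)\,u(x_1)^2\,e^{x_1^2/2}\,e^{-\eta|z|^2}.$$

*Norm.* The function $(R'-x_1)u^2$ equals $e^{-\gamma_1^2x_1^2/2}$ times a polynomial of degree at most $2(1+\zeta)\mu+1$. Its $L^2$ norm is $e^{o(R^2)}$. By (6),

$$\|g_0\|_{\mathcal H}\le\exp\{2(1+\zeta)\mu\tau+o(R^2)\}=t^{-(1+\zeta)\kappa-o(1)}.$$

*Mean.* We have $Pg_0=\int(R'-x_1)u^2m\,dx_1$, where $m(x_1)=e^{x_1^2/2}\int e^{-\eta|z|^2}p(x_1,z)\,dz$. For a large constant $C'$, the range $|x_1|>C'R$ contributes at most $e^{-R^2}$ to $P|g_0|$, by (5) and the decay of $u$.

On the remaining range $m\le e^{o(R^2)}$, and on $[R,R+1]$ Assumption 1 gives $m\ge e^{-o(R^2)}$. The negative part of $g_0$ therefore has integral $e^{o(R^2)}$, in the sense of both upper and lower bounds. The positive part has integral at most $e^{-cR^2}$, since $u$ is exponentially small in $R^2$ for $x_1<R'$. Thus $g=g_0/P|g_0|$ satisfies $Pg\to-1$.

*Slope.* For $|x_1-R'|\le1$, the choice of $\xi$ makes $u$ at least half of (10). If $\xi$ is small enough, then on this slab

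$$|g(x)|\ge t^{-1+\epsilon/3}|x_1-R'|e^{-\eta|z|^2}.$$

Now let $S(x)=3(R'-x_1)e^{-|x|^2/(4R^2)}$. Its norm is polynomial in $R$, by the Fourier formula $\|h\|_{\mathcal H}^2\propto\int|\hat h(\omega)|^2\exp(\sum_j\omega_j^2\sinh^2\tau_j)\,d\omega$. Both $PS$ and $P|S|$ equal $(3+o(1))R'$. Moreover, $Sg\ge0$ everywhere and $|S|\ge|x_1-R'|$ for $|x|\le2R$. Take $f_0=S+g$, $f_1=S+4Rg$ and

$$E=\{|x|>2R\}\cup\big\{|x_1-R'|\le\min(1,t^{1-\epsilon/3}e^{\eta|z|^2})\big\}.$$

For small $\xi$, (5) gives $P(E)\le t^3+Ct^{2-2\epsilon/3}$ and $P(x_1\ge R')\le t^{1-\epsilon}$. Every convex combination has the sign of $R'-x_1$. Choosing $\zeta<\epsilon/\kappa$ completes the proof. ∎

**Proof of Theorem 1:** Each of the sets $\{f>0\}$ and $\{f\le0\}$ contributes at least $(1-\delta)A/2$ to $A$. Fix $\kappa_0\in(0,\kappa)$. Lemma 1 with $\kappa'\in(\kappa_0,\kappa)$, together with (5), gives for some $\zeta>0$

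$$|f|p\le CA(w^{\kappa_0}/\rho)^\theta w^\zeta.$$

For small $c$, the set $\{w^{\kappa_0}\le c\rho\}$ thus contributes at most $(1-\delta)A/4$. On its complement, Lemma 1 gives $|f|\le CA\rho^{-\theta-1/\kappa_0}$. Both signs therefore have mass at least $c\rho^{\theta+1/\kappa_0}$. Take $\theta$ small and $\kappa_0$ close to $\kappa$.

For optimality, take the convex combination in Lemma 2 with $Pf=0$. It has $A\ge1/2$, so $\rho\ge t^{\kappa+\epsilon}/2$, while $q\le t^{1-\epsilon}$. The first part shows that $\rho\to0$ as $t\to0$, and $\epsilon$ is arbitrary. ∎

We next bound the margin mass $\beta(f)=P(|f|<1/2)$ from below. Let $H_\pm=\{\pm\ell>0\}$ and

$$v(f)=\sum_{H\in\{H_+,H_-\}}\min\{P(H\cap\{f>0\}),P(H\cap\{f\le0\})\}.$$

Say that $f$ *separates* if its majority signs on $H_+$ and $H_-$ differ, with ties broken arbitrarily. If $f$ does not separate, then $q=v$. If it does, then $q\ge\min_\pm P(H_\pm)/2$, and for $\alpha>1$ also $\min(GE,1-GE)=v$.

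**Lemma 3** *(a) For every $c_0>0$, $q(f)\ge c_0$ implies $\beta\ge c(1+M\rho^{1/2})^{-\alpha}$.*

*(b) For every $\epsilon>0$, $A(f)\ge1/2$ implies $\beta\ge c\,v^{1+\epsilon}\max\{1/M,\ v\rho^\epsilon/A\}$.*

**Proof of Lemma 3:** Let $\nu$ be a finite measure on a convex set $\Omega$, with density $w$ times a log-concave function. After normalization it satisfies the Gaussian isoperimetric inequality (Bakry and Ledoux, 1996). In particular, $\int|g-\operatorname{med}g|\,d\nu\le C\int|\nabla g|\,d\nu$ for Lipschitz $g$, with a universal $C$. Applying this to $f$ clipped at $\pm1/2$ gives

$$\min\{\nu(f\ge\tfrac12),\nu(f\le-\tfrac12)\}\le C\,\nu(|f|<\tfrac12)\sup_\Omega|\nabla f|.\tag{11}$$

(a) We may assume $\beta\le c_0/2$. Take a fixed ball $\Omega$ of mass at least $1-c_0/4$, and let $d\nu=w\,dx$ there. Since $p$ is bounded on $\Omega$, the left side of (11) is at least $c$.

Lemma 1 gives $|\nabla f|\le CL$ on $\Omega$, where $L=1+M\rho^{1/2}$. So $\Omega\cap\{|f|<1/2\}$ has volume at least $c/L$. At least half of this volume lies outside a slab $|\ell|\le c'/L$, and there $p\ge cL^{1-\alpha}$.

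(b) We may assume $v>0$ and $\beta\le v/8$. Choose the half-space $H$ that contributes at least $v/2$ to $v$, and put $\Omega=H\cap\{w\ge cv^{1+\zeta}\}$. By (5), $P(H\setminus\Omega)\le v/8$ for small $c$. Both $\{f\ge1/2\}$ and $\{f\le-1/2\}$ then have $P$-mass at least $v/4$ in $\Omega$.

Take $d\nu=|\ell|^{\alpha-1}w\,dx$ on $\Omega$. Since $e^{|r|}\le Cv^{-\zeta}$ there, (11) yields $v^{1+2\zeta}\le C\beta\sup_\Omega|\nabla f|$. By Lemma 1, the supremum is at most $C\min\{M,A\rho^{-\theta}v^{-1-\zeta}\}$. Choose $3\zeta\le\epsilon$ and $\theta\le\epsilon$. ∎

**Lemma 4** *Uniformly over $f\in\mathcal F$ with $M(f)\le n^{2/5}$:*

*(a) $n^{-1}\sum_i\chi(f(X_i))=P\chi(f)+o_p(1)$ for each fixed Lipschitz function $\chi$;*

*(b) with probability tending to one, $n_u\beta(f)\le8\sum_{j>n_l}U(f(X_j))+C(\log n)^{d+1}$.*

**Proof of Lemma 4:** The class $\{M(f)\le m\}$ has Rademacher complexity $O(m/\sqrt n)$. Symmetrization and contraction (Bartlett and Mendelson, 2002) bound the error in (a) by $O_p(m/\sqrt n+mn_l/n)$, which tends to zero.

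For (b), truncate (7) to $[k]\le4\log n$ and divide by $w$, obtaining $\tilde f$. On $W=\{w\ge n^{-2}\}$, we have $|f-\tilde f|\le Cn^{12/5-3}\le1/8$. Also $P(W^c)\le C/n$.

The functions $\tilde f$ lie in a fixed linear space of dimension $O(\log^dn)$. So the sets $Q=W\cap\{|\tilde f|<5/8\}$ have VC dimension $V=O(\log^dn)$. By the relative VC inequality (Vapnik, 1998), with probability tending to one they all satisfy

$$n_uP(Q)\le2\#\{j>n_l:X_j\in Q\}+CV\log n.$$

Finally, $Q$ contains $W\cap\{|f|<1/2\}$, and $U(f)\ge1/4$ on $Q$. ∎

**Lemma 5** *Put $M_0=n^{1/(2+\alpha)}$. With probability tending to one, $G_n(\hat f)\le CM_0^2$. If $\kappa<2$, then for every $\epsilon>0$ also $G_n(\hat f)\le n^{\kappa/(1+\kappa)+\epsilon}$ with probability tending to one.*

**Proof of Lemma 5:** Let $g_\pm=\ell\exp(\pm a\ell-\eta|x|^2)$. For small $\eta>0$ these belong to $\mathcal H$, and for large $a$ they satisfy $Pg_+>0>Pg_-$. With probability tending to one, some convex combination $g$ has $\sum_ig(X_i)=0$, so $M_0g$ is feasible.

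Every such $g$ has the sign of $\ell$, and $|g|\ge c|\ell|e^{-2\eta|x|^2}$. If $2\alpha\eta<1/4$, then

$$P\big(|\ell|e^{-2\eta|x|^2}<s\big)\le Cs^\alpha\qquad(s>0).$$

On $|\ell|\le1$, this follows by integrating first in the direction normal to $\{\ell=0\}$. On $|\ell|>1$, it is Markov's inequality for $e^{2\alpha\eta|X|^2}$.

Hence, with probability tending to one, at most $CnM_0^{-\alpha}=CM_0^2$ sample points have $|M_0g|<1$. This bounds the background loss, and also the presence loss when $\alpha>1$. When $\alpha=1$, the presence loss is $O(n_lM_0)=O(M_0^2)$. The penalty is $O(M_0^2)$ as well.

For the second bound, apply Lemma 2 with $t=n^{-1/(2+2\kappa)}$ and a small exponent $\epsilon'$. The norms are below $n^{2/5}$. By Lemma 4(a), some convex combination of $f_0,f_1$ has sample mean zero. Its objective is

$$O_p\big(t^{-2\kappa-2\epsilon'}+nt^{2-\epsilon'}+n_lR\big)=O_p\big(n^{\kappa/(1+\kappa)+\epsilon'}\big).\qquad∎$$

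**Proof of Theorem 2:** All quantities refer to $\hat f$, on events of probability tending to one. Constraint (3) gives $|b|\le1+\|h\|_{\mathcal H}$, so $M=O(n^{1/3})$ by Lemma 5. Lemma 4 then gives

$$M^2+n\beta\le C\{G_n(\hat f)+(\log n)^{d+1}\},\tag{12}$$

as well as $A\ge1-PU(\hat f)=1-o_p(1)$ and $|P\hat f|\le\delta+o_p(1)$. Thus Lemma 3(b) applies, and so does Theorem 1 with $(1+\delta)/2$ in place of $\delta$.

*Part (a).* Here $\kappa<2$. Put $t=n^{-1/(2+2\kappa)}$, and write $\lesssim$ for an inequality that holds up to a factor $n^\epsilon$ for every fixed $\epsilon>0$. Lemma 5 and (12) give

$$M\lesssim t^{-\kappa},\qquad\beta\lesssim t^2.$$

If $\hat f$ separated, Lemma 3(a) would give $\beta\gtrsim t^{\alpha\kappa}$, contradicting $\alpha\kappa<2$. Hence $v=q$. Both $\rho$ and $q$ are bounded below by a negative power of $n$, so Theorem 1 and Lemma 3(b) give

$$q\gtrsim(A/M)^{1/\kappa}\gtrsim A^{1/\kappa}t,\qquad q^2\lesssim A\beta\lesssim At^2.$$

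It follows that $A^{2/\kappa-1}\lesssim1$, and so $A\lesssim1$. Since $A\ge1/2$, we obtain $t\lesssim q\lesssim t$.

By Lemma 1, $|\nabla\hat f|\lesssim1$ on every fixed ball. A zero of $\hat f$ in a fixed ball would force $\beta\gtrsim1$, which is impossible. Thus $\hat f$ has its majority sign throughout that ball.

If $n_l$ is bounded, a large ball contains all presence points with probability arbitrarily close to one. If the majority sign were negative, the feasible function $-\hat f$ would have strictly smaller objective. So the majority sign is positive.

*Part (b).* Lemma 5 and (12) give

$$M\le CM_0,\qquad\beta\le CM_0^{-\alpha}.\tag{13}$$

Suppose that $\hat f$ does not separate. Then $v=q$, and Theorem 1 and Lemma 3(b) imply

$$\beta\ge c\rho^s/A\qquad\text{for every fixed }s>2/\kappa.\tag{14}$$

If $\alpha=1$, take $s\in(2/\kappa,1)$. Then $\rho^{s-1}\le CM\beta\le C$. Hence $\rho\ge c$, and $q\ge c$ by Theorem 1.

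If $\alpha>1$, take $\max(1,2/\kappa)<s<\alpha$. Then (14) gives $\beta\ge cA^{s-1}M^{-s}\ge cM_0^{-s}$, contradicting (13). So $\hat f$ separates whenever $\alpha>1$.

A separating function has $q\ge c$, which proves the first claim in all cases. For $\alpha>1$, Lemma 3(b) gives $v^{1+\epsilon}\le CM\beta\le CM_0^{1-\alpha}$, which proves (4).

It remains to identify the labels when $\alpha>1$ and $n_l\to\infty$. Lemma 3(a) and (13) give $M\rho^{1/2}\ge cM_0$, and hence $A\ge cM_0$. If the majority sign on $H_+$ were negative, then

$$\int_{H_+}\hat f\,dP\le-P(-\hat f)_++Mv\le-cM_0.$$

The presence sample mean of $\hat f$ differs from $\int_{H_+}\hat f\,dP/P(H_+)$ by $O_p(M_0/\sqrt{n_l})$, by the Rademacher bound in the proof of Lemma 4. It would therefore be below $-1$. Since $(1-z)_+-(1+z)_+\ge-z-1$, the function $-\hat f$ would again have smaller objective. ∎

**Proof of Proposition 1:** (a) Since $\delta>|EY|$, the function $M_0g_+$ of Lemma 5 satisfies (2) with probability tending to one. Hence $G_n(\hat f)\le CM_0^2$. A function satisfying (2) takes both signs, so $|b|\le\|h\|_{\mathcal H}$. Lemma 4 now gives (13), $PU(\hat f)=o_p(1)$ and $A\ge1/2$.

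The sign of $z$ differs by $U(z)$ in absolute value from $z$ clipped to $[-1,1]$. Lemma 4(a) thus gives $q\ge(1-\delta)/2-o_p(1)$. Lemma 3(b) gives $v^{1+\epsilon}\le CM_0^{1-\alpha}$. So $v<q$, the function $\hat f$ separates, and (4) follows.

(b) The space $\mathcal H$ is dense in $L^1(P)$. For $0<\epsilon<\delta$, choose $f\in\mathcal H$ within $L^1$ distance $\epsilon$ of a $\pm1$-valued function of mean zero. With probability tending to one, $f$ is feasible and $G_n(f)\le2C_2\epsilon n$. As $\epsilon$ is arbitrary and $n_l=o(n)$, we get $\sum_iU(\hat f(X_i))=o_p(n)$. The claim follows by summing

$$\operatorname{sign}z\le\max(z,-1)+U(z),\qquad\operatorname{sign}z\ge\min(z,1)-U(z)$$

over the sample. ∎
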